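# Absolute Value Equations with Gaussian Matrices and Arbitrary Right-Hand Sides Are NP-Hard for 0.96n ≤ m ≤ n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $Ax+B|x|=b$ when the $m\times n$ matrices $A$ and $B$ have independent, identically distributed, centered Gaussian entries, rounded to $n$ binary places, and $b$ may depend on $A$ and $B$. For $0.96n\le m\le n$ we show that, with probability at least $1-(1-m/n)^2-o(1)$, every 3-satisfiability instance on $n^{1/70}$ variables can be encoded in $b$ alone. Unless NP = RP, no polynomial-time algorithm handles all right-hand sides for even one percent of these matrices, for all large $n$. Under standard nonuniform assumptions, preprocessing the matrices does not help, and no theorem of the alternative supplies short certificates of unsolvability. In contrast, one linear program handles all right-hand sides with high probability if $m\ge1.91n$, or if $m\le\alpha n$ for a fixed $\alpha<1/2$.

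**Keywords:** absolute value (AV) equations, random matrices, NP-hardness, theorems of the alternative

## 1. Introduction

Our subject is the absolute value (AV) equation
$$Ax+B|x|=b,\tag{1}$$
with $A,B\in R^{m\times n}$ and $b\in R^m$. Mangasarian [12] proved that (1) is NP-hard. He also found that a few linear programs solved all his solvable random rectangular test problems, most of which had $m\ge2n$ or $n\ge2m$. The same algorithm was ineffective for $m=n$, and he treated that case separately. We ask whether randomness of the matrices is enough to make (1) tractable, and how far the factor 2 can be reduced.

In Section 2 we show that Gaussian matrices do make every right-hand side easy when $m/n$ is far from 1. Our main result is that this fails for $0.96n\le m\le n$. In that range a typical pair $(A,B)$ defines a problem in $b$ that is as hard as satisfiability. Hence, unless NP = RP, no algorithm that must handle every $b$ can reduce the factor in $n\ge2m$ to $1.04$. Section 3 plants a small hard equation in a large matrix. Section 4 shows that the resulting distribution is close to Gaussian. Section 5 constructs right-hand sides that isolate the small equation and derives the hardness results. Section 6 lists open questions. Our right-hand sides depend on the matrices, and we make no claim about those generated from an independent random solution.

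The hardness proofs for (1) that we know of [9, 10, 12, 14] use specially constructed matrices. They say nothing about Gaussian ones, which are used as test problems [3]. Hardness for a fixed but specially constructed matrix is known for codes [4] and lattices [13]. Several of our tools come from elsewhere. Ajtai [2] generates a nearly uniform matrix together with a trapdoor. Finding every small structure as a minor of one random structure is the theme of [5]. Second moment calculations for a hidden direction with matched moments appear in [6], and we cancel a first-order term by a bias, as Achlioptas and Peres do [1].

A prime denotes transposition. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the 2-norm and the maximum norm and for the matrix norms they induce, and $\|\cdot\|_F$ for the Frobenius norm. With $W=[\,B+A\;\;B-A\,]$ and $z=(x_+,(-x)_+)$, equation (1) reads $Wz=b$. Indices $i$ and $n+i$ form *pair* $i$. A vector is *complementary* on a pair if both entries are nonnegative and at least one is zero. Solutions of (1) correspond to solutions $z$ that are complementary on all pairs. A subscript selects columns or entries, and a set of pairs selects both members of each pair.

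A *standard Gaussian* matrix has independent $N(0,1)$ entries, and $\Phi$ is the $N(0,1)$ distribution function. *Random data* $(A,B)$ have independent $N(0,1/2)$ entries rounded to the nearest multiple of $2^{-n}$. Thus $W$ is standard Gaussian before rounding. Throughout, $n$ is sufficiently large, and asymptotic estimates are uniform in $m$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$.

## 2. Aspect Ratios for Which One Linear Program Suffices

For a closed, possibly nonconvex, cone $C$ and a standard Gaussian vector $g$, let
$$D(C)=\mathbb E\Big(\max_{h\in C,\ \|h\|\le1}g'h\Big)^2 .$$
This quantity is additive over products of cones. It equals $1$ for a line and $1/2$ for a ray. Integration in polar coordinates gives
$$D(\{h\in R^2\mid h\ge0,\ h_1h_2=0\})=\tfrac34+\tfrac1{2\pi}<0.91,\tag{2}$$
$$D(\{h\in R^2\mid \max(h_1,h_2)\ge0\})=\tfrac74+\tfrac1{2\pi}<1.91.\tag{3}$$
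We use Gordon's inequality [8], combined with Gaussian concentration, in the following form.

**Lemma 1** *If $H$ is standard Gaussian with $d$ rows and $t>0$, then with probability at least $1-e^{-t^2/2}$,*
$$\|Hh\|\ge\big(\sqrt{d-1}-\sqrt{D(C)}-t\big)\|h\|\quad\text{for all }h\in C.$$

Part (a) of the next result is essentially due to Wendel [15]. Part (b) is a recovery statement of the kind studied in [7].

**Proposition 1 Easy Aspect Ratios** *For random data, each of the following holds with probability $1-e^{-\Omega(n)}$.*

*(a) If $m\le\alpha n$ for a fixed $\alpha<1/2$, then (1) has a solution $x\ge0$ for every $b$.*

*(b) If $m\ge1.91n$, then for every $b$ for which (1) is solvable, the linear system $Wz=b$, $z\ge0$ has exactly one solution, and it is complementary.*

**Proof:** (a) Before rounding, the range of $(B+A)'$ is distributed as the kernel of a standard Gaussian $(n-m)\times n$ matrix $H$. Lemma 1 with $C=R^n_+$, and the usual bound $\|H\|\le3\sqrt n$, show that the angle between this range and $R^n_+$ is bounded away from zero. Lemma 1 with $C=R^m$ gives $\|(B+A)'u\|\ge\Omega(\sqrt n)\|u\|$. Hence, even after rounding, $(B+A)'u\ge0$ forces $u=0$. By the Farkas lemma, the columns of $B+A$ positively span $R^m$.

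(b) By (3) and Lemma 1, $\|Wh\|\ge\Omega(\sqrt n)\|h\|$ for every $h$ with a nonnegative entry in each pair. The difference between a nonnegative solution and a complementary solution is such a vector, so it is zero. ∎

From here on we assume that $0.96n\le m\le n$.

## 3. Planting a Satisfiability Equation

Let $\nu=\lfloor n^{1/70}\rfloor$. A *formula* $\varphi$ is a set of clauses on $\nu$ Boolean variables, each clause having one, two or three literals on distinct variables. Introduce unknowns $x_1,\dots,x_\nu$, and an unknown $x_c$ for every possible clause $c$. Their total number is $k=\Theta(\nu^3)$.

Let $w_c$ be the number of literals of $c$. Let $\sigma_{ci}$ be $1$ or $-1$ according as variable $i$ occurs in $c$ positively or negatively. Consider
$$|x_i|=1\quad(i\le\nu),\qquad |x_c|-\sum_{i\in c}\sigma_{ci}x_i=\begin{cases}w_c-1,&c\in\varphi,\\ w_c+1,&c\notin\varphi.\end{cases}\tag{4}$$
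Write (4) as $|x|-Gx=q$, or as $Mz=q$ with $M=[\,I-G\;\;I+G\,]$. Only $q=q(\varphi)$ depends on $\varphi$. We have $\|q\|_\infty\le4$ and $\|M\|_F^2\le8k$.

**Lemma 2** *(a) Every complementary $z$ satisfies $\|z\|_\infty\le4\|Mz\|_\infty$.*

*(b) If $z$ is complementary and $\|Mz-q\|_\infty<1/4$, then the signs of $x_1,\dots,x_\nu$ satisfy $\varphi$.*

*(c) If $\varphi$ is satisfiable, then $Mz=q$ has a complementary solution $\bar z$ whose support $V$ has $k$ elements. Its nonzero entries lie in $[1,7]$, and $\|M_V^{-1}\|_\infty\le4$.*

**Proof:** For (a), bound the $|x_i|$ by the first group of rows and then the $|x_c|$ by the second.

For (b), we have $|x_i|>3/4$. The row of a violated clause of $\varphi$ would therefore have residual greater than $3w_c/4-(w_c-1)\ge1/4$.

For (c), take a satisfying assignment $x_i=\pm1$. Then (4) prescribes an odd value between 1 and 7 for each $|x_c|$. If $\Sigma$ is the diagonal sign matrix of such a solution, then $M_V=I-G\Sigma$ and $(G\Sigma)^2=0$. Hence $M_V^{-1}=I+G\Sigma$. ∎

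We place this equation in the first $k$ pairs, whose set we call $T$. Let $J$ consist of the next $\lfloor\sqrt n\rfloor$ pairs, and let $S=T\cup J$ and $s=|S|$. The other $n_0=n-s$ pairs form the *bulk*. Put
$$p=n-m+1,\quad\delta=\frac p{n_0},\quad\kappa=\sqrt{2/\pi},\quad\theta=\frac{2\kappa\delta}{1-\delta},\quad\eta=2^{-n^{1/4}},\quad\Lambda=k^2 .$$
Then $\delta=1-m/n+o(1)$, $\delta<0.0401$ and $\theta<0.067$.

**Algorithm 1 Planting Algorithm**

1. *Choose a set $E$ of $p$ bulk pairs uniformly. In each pair outside $E\cup T$, select one column by a fair coin and call the other its mate. Let $F$ be the set of the $m-1-k$ selected columns.*
2. *Draw $\xi\in R^{2n}$ with independent entries, as follows.*
   - *Use $N(0,\eta^2)$ on the selected bulk columns and on all columns of $S$. Call these entries small.*
   - *Use $|N(0,1)|$ on the columns of $E$.*
   - *Use the mixture $\frac{1-\theta}2N(1,1)+\frac{1+\theta}2N(-1,1)$ on the bulk mates.*
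3. *Draw a uniform unit vector $y\in R^m$ and a standard Gaussian $\Gamma\in R^{m\times2n}$. Set $W^1=y\xi'+(I-yy')\Gamma$.*
4. *Let the columns of $Y\in R^{m\times k}$ be a uniformly random orthonormal basis of the space orthogonal to $y$ and to the columns of $W^1_F$. Obtain $W^2$ from $W^1$ by adding $\Lambda YM$ to $W^1_T$.*
5. *Define $A,B$ by $W^2=[\,B+A\;\;B-A\,]$ and round them to $n$ binary places. Let $W$ be the matrix formed from the rounded data.*

Multiplication by $Y'$ removes the selected columns and exposes a noisy copy of $M$. The vector $-y$ satisfies the dual inequalities $|A'u|+B'u\le0$ of [12, Section 5], up to negligible errors, on $E$ and on about half of the other pairs. We will use it to force the surplus variables, those in $E$, nearly to zero.

## 4. Distribution of the Planted Matrix

We treat the two planting steps separately.

**Lemma 3** *The density $L$ of $W^1$ relative to the standard Gaussian law satisfies $\mathbb E\,L(\Gamma)^2\le1+\delta^2+o(1)$.*

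**Proof:** Let $f_0,f_+,f_1$ be the densities of the three laws in Step 2 relative to $N(0,1)$. Then $L(\Gamma)$ is the average, over $y$ and Step 1, of the product of the appropriate densities evaluated at the numbers $y'\Gamma_j$.

To compute the second moment, take two independent copies of $y$ and Step 1, marking the second with a tilde. Put
$$\rho=y'\tilde y,\qquad a=1-\eta^2,\qquad\omega=\sqrt{1-a^2\rho^2}.$$
Each column contributes a factor $\langle f,\tilde f\rangle=\mathbb E f(g)\tilde f(\tilde g)$, where $g,\tilde g$ are standard normal with correlation $\rho$. Gaussian integration gives
$$\langle f_0,f_0\rangle=1/\omega,\qquad\langle f_0,f_1\rangle=e^{-a\rho^2/2},\qquad\langle f_1,f_1\rangle=\cosh\rho+\theta^2\sinh\rho,$$
$$\langle f_+,f_0\rangle=1,\qquad\langle f_+,f_1\rangle=1-\theta(2\Phi(\rho)-1),\qquad\langle f_+,f_+\rangle=1+\tfrac2\pi\arcsin\rho .$$
Average over the coins. A bulk pair lying in neither, exactly one, or both of $E,\tilde E$ then contributes $\psi_0/\omega$, $\psi_1$ or $\psi_2$, respectively, where
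$$\psi_0=\tfrac12(\cosh\rho+\theta^2\sinh\rho)+\tfrac12\omega e^{-a\rho^2},$$
$$\psi_1=1-\theta(2\Phi(\rho)-1),\qquad\psi_2=(1+\tfrac2\pi\arcsin\rho)^2 .$$
If $i=|E\cap\tilde E|$, the product over all pairs is
$$\omega^{-2s}(\psi_0/\omega)^{n_0-2p+i}\,\psi_1^{2p-2i}\,\psi_2^{i}.$$
The variable $i$ is hypergeometric, so $\mathbb E\,v^i\le(1-\delta+\delta v)^p$ for every $v>0$ [11, Theorem 4]. The density of $\rho$ is $c_m(1-\rho^2)^{(m-3)/2}\le c_m\omega^{m-3}$, where $c_m\sim\sqrt{m/(2\pi)}$. Since $n_0-p=m-1-s$, we obtain
$$\mathbb E\,L(\Gamma)^2\le c_m\int_{-1}^1\omega^{-s-2}\,\psi_0^{\,n_0-2p}\,Q^p\,d\rho,\qquad Q=(1-\delta)\omega\psi_1^2+\delta\psi_2\psi_0.\tag{5}$$

We first bound the integrand on all of $[-1,1]$. The function $\frac12\cosh\sqrt u+\frac12e^{-(a+a^2/2)u}$ is convex on $[0,1]$. It equals 1 at $u=0$ and is less than $0.89$ at $u=1$. Together with $\omega\le e^{-a^2\rho^2/2}$ and $|\sinh\rho-\rho|\le\rho^2$, this gives
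$$\psi_0\le1+\tfrac12\theta^2\rho-0.1\rho^2.$$
We also have
$$|2\Phi(\rho)-1-\kappa\rho|\le\tfrac\kappa6|\rho|^3,\qquad\big|\tfrac2\pi\arcsin\rho-\kappa^2\rho\big|\le(1-\kappa^2)|\rho|^3 .$$
The second estimate holds because the Taylor coefficients of $\frac2\pi\arcsin\rho$ are nonnegative and sum to 1. It follows that
$$\psi_1^2\le1-2\theta\kappa\rho+0.1\rho^2,\qquad\psi_2\le1+2\kappa^2\rho+2\rho^2,$$
and hence
$$Q\le1+Q_1\rho+\tfrac14\rho^2,\qquad Q_1=-2(1-\delta)\theta\kappa+\delta(2\kappa^2+\tfrac12\theta^2).$$
The choice of $\theta$ cancels the linear terms:
$$\tfrac12(n_0-2p)\theta^2+pQ_1=\tfrac12n_0\big((1-\delta)\theta-2\delta\kappa\big)^2=0.\tag{6}$$
Using $v\le e^{v-1}$, we conclude that $\psi_0^{n_0-2p}Q^p\le e^{-0.08n\rho^2}$.

For $|\rho|>1/2$ we have $\omega^{-s-2}\le\eta^{-s-2}=e^{O(n^{3/4})}$. For $|\rho|\le1/2$ we have $\omega^{-s-2}\le e^{(s+2)\rho^2}$. Thus the region $|\rho|>n^{-2/5}$ contributes $o(1)$ to (5).

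In the remaining region, $\omega^{-s-2}=1+o(1)$ and
$$\psi_0=1+\tfrac12\theta^2\rho-\tfrac12\rho^2+o(1/n),$$
$$Q=1+Q_1\rho+(-\tfrac12+\theta^2\kappa^2+\delta\kappa^4)\rho^2+o(1/n).$$
Here $\theta^2\kappa^2+\delta\kappa^4\le\delta/2$. By (6), the integrand is at most
$$(1+o(1))\exp\Big(-\frac{m-1-s}2\Big(1-\frac{\delta^2}{1-\delta}\Big)\rho^2\Big).$$
Therefore (5) is at most $(1-\delta^2/(1-\delta))^{-1/2}+o(1)\le1+\delta^2+o(1)$. ∎

Let $\mathcal H$ consist of $y$, $\xi$, $E$ and the selections in the bulk. It does not include the selections in $J$.

**Lemma 4** *The total variation distance between the laws of $(\mathcal H,W^1)$ and $(\mathcal H,W^2)$ is $o(1)$.*

**Proof:** Condition on $\mathcal H$ and on the bulk columns. The space $Z$ orthogonal to $y$ and to the selected bulk columns has dimension $s$. Condition also on the components orthogonal to $Z$ of the columns of $S$. Step 4 changes none of these data.

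The projections $X_J,X_T$ of $W^1_J,W^1_T$ onto $Z$ are standard Gaussian in $Z$, independently of the selections in $J$. The frame $Y$ spans the orthogonal complement in $Z$ of the selected columns of $X_J$.

Put $\Theta=\Lambda M$ and $\tau=\|\Theta\|_F^2\le8k^5$. Then $\tau^2=O(n^{3/7})=o(|J|)$. The conditional density of $W^2$ relative to $W^1$ is
$$\mathbb E_{Y\mid X_J}\exp\big(\operatorname{tr}(\Theta'Y'X_T)-\tau/2\big).$$
Integrating its square over $X_T$ shows that its second moment is
$$\mathbb E\exp\operatorname{tr}(\Theta'Y'\tilde Y\Theta),\tag{7}$$
where $Y$ and $\tilde Y$ use the same $X_J$ but independent selections and bases.

Suppose that the two selections differ in $d$ pairs, and condition on their common columns. These leave an orthogonal complement of dimension $k+d$ in $Z$. The other selected columns form two independent Gaussian families. Hence $Y$ and $\tilde Y$ are independent uniform orthonormal frames in that complement.

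Write $\Theta\Theta'=\sum_j\mu_jv_jv_j'$ with orthonormal $v_j$, so that $\mu_j\ge0$ and $\sum_j\mu_j=\tau$. The exponent in (7) is $\sum_j\mu_j(Yv_j)'(\tilde Yv_j)$. Each inner product is distributed as one coordinate $\zeta$ of a uniform unit vector in $R^{k+d}$. By convexity, the conditional expectation in (7) is at most
$$\mathbb E\,e^{\tau\zeta}\le\min\{e^{\tau^2/(2(k+d))},\,e^\tau\}.$$
Since $\Pr(d<|J|/4)\le e^{-|J|/8}$, the quantity (7) is at most $e^{2\tau^2/|J|}+e^{\tau-|J|/8}=1+o(1)$. The Cauchy–Schwarz inequality gives the claim. ∎

By Lemmas 3 and 4 and the Cauchy–Schwarz inequality, every measurable set $\mathcal S$ of matrices satisfies
$$\Pr(W^2\in\mathcal S)\le\sqrt{(1+\delta^2)\Pr(\Gamma\in\mathcal S)}+o(1),\tag{8}$$
with an error term independent of $\mathcal S$.

## 5. Right-Hand Sides and Hardness

It remains to exclude solutions of (1) that have nothing to do with the planted equation. We handle about half of the pairs with $y$, and fix the signs of the others one block at a time.

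Let $K$ be the set of bulk pairs outside $E$ whose mate $j$ has $\xi_j>0$. Let $P$ consist of these mates and all columns of $E$. By a fixed rule, divide the pairs outside $T\cup E\cup K$ as evenly as possible into $t=1000$ blocks $N_1,\dots,N_t$. Let $C_j$ be the cone of vectors in $R^{2n}$ that are

- unrestricted on $S\cup N_j$;
- zero at the mate, and unrestricted at the selected column, on each bulk pair of $N_1\cup\dots\cup N_{j-1}$;
- complementary on every other pair.

These cones depend only on $\mathcal H$. Let $\hat W$ be obtained from $W^2$ by replacing the small entries of $\xi$ by zero. Then
$$y'\hat W_F=0,\qquad y'\hat W_T=0,\qquad Y'\hat W_F=0.\tag{9}$$

**Lemma 5** *With probability $1-o(1)$, all of the following hold.*

*(a) $\|\hat W\|\le n$, and $\|W-\hat W\|\le n^2\eta$, which is negligible.*

*(b) $y'\hat W_j\ge n^{-2}$ for all $j\in P$.*

*(c) $\|\hat W_Fv\|\ge n^{-2}\|v\|$ for all $v$.*

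*(d) $Y'\hat W_T=\Lambda(M+\Delta)$ with $\|\Delta\|_\infty\le2/k$.*

*(e) $\|Wh\|\ge\|h\|$ for all $h\in C_1\cup\dots\cup C_t$.*

**Proof:** Part (a) follows from Gaussian tail bounds and $\Lambda\|M\|_F=o(\sqrt n)$. The entries of $\xi$ that are not small have bounded densities, so (b) fails with probability $O(1/n)$.

The matrix $\hat W_F$ is standard Gaussian in $y^\perp$. With probability $1-O(n^{-1/2})$, each of its columns is at distance at least $n^{-3/2}$ from the span of the others. This implies (c).

The matrix $\Lambda\Delta=Y'\Gamma_T$ is standard Gaussian, because $Y$ is independent of $\Gamma_T$. Each absolute row sum has mean $2k\kappa<1.6k$ and exceeds $2k$ with probability $e^{-\Omega(k)}$. This proves (d).

For (e), each of the $m-1-s$ bulk pairs outside $E$ belongs to $K$ independently, with probability $\frac12-\frac\theta2(2\Phi(1)-1)>0.477$. Thus $|K|\ge0.45n$ with probability $1-o(1)$, and then $|N_j|\le0.001n$. The cone $C_j$ imposes complementarity on $K\cup E$, so (2) gives
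$$D(C_j)\le n+s+0.001n-0.09(0.45n+p).$$
Since $m-1=n-p$ and $p\le0.04n+1$,
$$m-1-D(C_j)\ge0.0395n-0.91p-s\ge0.003n .$$
Given $\mathcal H$, the projection of $W^1$ onto $y^\perp$ is standard Gaussian with $m-1$ rows. Lemma 1 therefore gives $\|W^1h\|\ge2\|h\|$ on all $t$ cones, with probability $1-o(1)$. Lemma 4 transfers this to $W^2$, and rounding changes the matrix negligibly. ∎

Put $\beta=n^{-4}$, $\lambda_{t+1}=n^5$ and $\lambda_j=n^2\lambda_{j+1}$ for $j=t,\dots,1$. Let $z^0$ equal $\lambda_j$ at the selected columns of $N_j$, equal $\lambda_{t+1}$ at those of $K$, and vanish elsewhere. Let $\bar y$ and $\bar Y$ approximate $y$ and $Y$ to $n$ binary places. Define
$$b(\varphi)=Wz^0+\beta\bar y+\Lambda\bar Yq(\varphi).\tag{10}$$
This is an affine function of $q(\varphi)$ with rational coefficients of $O(n)$ bits. Its norm is polynomially bounded in $n$.

**Proposition 2 Encoding in the Right-Hand Side** *Suppose that the conclusions of Lemma 5 hold. For every formula $\varphi$:*

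*(i) if $\varphi$ is satisfiable, then (1) is solvable with $b=b(\varphi)$;*

*(ii) if $\|Ax+B|x|-b(\varphi)\|\le n^{-4}$, then the signs of $x_1,\dots,x_\nu$ satisfy $\varphi$.*

**Proof:** (i) Take $\bar z$ and $V$ from Lemma 2(c), regarding $V$ as a set of columns of $T$. Let $\ell$ be any column of $E$. Decompose $R^m$ into the span of $y$, the range of $Y$ and the range of $\hat W_F$. By (9), the $m$ columns of $\hat W$ indexed by $\ell$, $V$ and $F$ form a block triangular matrix. Its diagonal blocks are $\xi_\ell$, $\Lambda(M+\Delta)_V$ and $\hat W_F$. By Lemmas 2(c) and 5, its inverse has polynomially bounded norm.

Solve $\hat Wh=\beta y+\Lambda Yq$ using these columns. We find in turn
$$h_\ell=\beta/\xi_\ell\in[n^{-5},n^{-2}],\qquad\|h_V-\bar z_V\|_\infty=o(1),\qquad\|h_F\|\le n^4 .$$
Replacing $\hat W,y,Y$ by $W,\bar y,\bar Y$ changes $h$ negligibly. The resulting vector $z^0+h$ is nonnegative and has at most one nonzero entry in each pair. It solves $Wz=b(\varphi)$.

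(ii) Let $z$ correspond to $x$, and put $h=z-z^0$. Then
$$\|Wh-\beta y-\Lambda Yq\|\le2\beta,\qquad\|Wh\|\le n.\tag{11}$$

We first show by induction that $z$ vanishes at the mates of every block. Assume this for $N_1,\dots,N_{j-1}$. Let $h^j$ be $z$ minus the part of $z^0$ on $N_1\cup\dots\cup N_j$. Then $h^j\in C_j$ and $\|h^j-h\|\le\sqrt n\,\lambda_{j+1}$. By Lemma 5(e),
$$\|h^j\|\le\|Wh^j\|\le n+2n^{3/2}\lambda_{j+1}<\lambda_j.$$
So $z$ is positive at the selected columns of $N_j$, and complementarity makes it zero at their mates.

It follows that $h$ is supported on $F$, $T$ and $P$, with $h_T=z_T$ and $h_P=z_P\ge0$. Below, $\epsilon$ denotes a negligible quantity that may change from line to line. Replace $W$ by $\hat W$ in (11) and multiply by $y'$. By (9) and Lemma 5(b),
$$\|z_P\|_1\le3n^{-2}+\epsilon\|h\|.$$
Multiplying instead by $Y'/\Lambda$ gives
$$\|(M+\Delta)z_T-q\|_\infty\le4/n+\epsilon\|h\|.\tag{12}$$
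Lemmas 2(a) and 5(d) now yield $\|z_T\|_\infty\le17+\epsilon\|h\|$. Lemma 5(c) then yields $\|h_F\|\le n^4+\epsilon\|h\|$.

Adding the bounds on the three parts of $h$ shows that $\|h\|\le2n^4$. Thus $\epsilon\|h\|$ is negligible, and (12) gives $\|Mz_T-q\|_\infty=o(1)$. Lemma 2(b) completes the proof. ∎

Call the data $(A,B)$ *universal* if some affine function $b$ of $q(\varphi)$, with the size bounds noted after (10), has properties (i) and (ii) for all $\varphi$. We can now pass from the planted distribution to the Gaussian one.

**Proposition 3 Universality of Random Data** *For $0.96n\le m\le n$, random data are universal with probability at least $1-(1-m/n)^2-o(1)$.*

**Proof:** Let $\mathcal S$ be the set of matrices whose rounded data are universal. By Lemma 5 and Proposition 2, $\Pr(W^2\in\mathcal S)=1-o(1)$. Then (8) gives $\Pr(\Gamma\in\mathcal S)\ge(1+\delta^2)^{-1}-o(1)\ge1-\delta^2-o(1)$. ∎

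**Proposition 4 Hardness for Random Data** *Fix $\gamma>0$ and a polynomial-time computable $m=m(n)$ with $0.96n\le m\le n$. Call a property frequent if, for all large $n$, random data have it with probability at least $(1-m/n)^2+\gamma$.*

*(a) Suppose that, for some polynomial-time algorithm, possibly randomized with bounded error, it is a frequent property that the algorithm correctly decides solvability of (1) for every rational $b$. Then* NP = RP.

*(b) Suppose that it is a frequent property that solvability is decided by circuits which may depend arbitrarily on $(A,B)$, and whose size is bounded by a fixed polynomial in $n$ and the length of $b$. Then* NP $\subseteq$ P/poly.

*(c) Suppose that it is a frequent property that exactly the unsolvable right-hand sides have certificates accepted by circuits of the kind allowed in (b). Then* coNP $\subseteq$ NP/poly.

**Proof:** Given a number $\nu$ of Boolean variables, take $n=\nu^{70}$.

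For (b) and (c), Proposition 3 shows that for all large $n$ some data are universal and also have the frequent property. Compose their circuits with the map $\varphi\mapsto b(\varphi)$. This gives polynomial-size circuits that decide satisfiability in case (b), and that verify certificates of unsatisfiability in case (c).

For (a), run Algorithm 1. By (8), its output lacks the frequent property with probability at most $\sqrt{1-\gamma}+o(1)$. With probability at least $\gamma/2-o(1)$, the output therefore has that property and satisfies the conclusions of Lemma 5. In this event, the assumed algorithm applied to (10) decides satisfiability of every formula on $\nu$ variables. After reducing its error by repetition, we find a satisfying assignment of a satisfiable $\varphi$ by adding unit clauses one at a time. We accept only after checking the assignment, so the error is one-sided. A constant number of repetitions gives an RP algorithm.

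Finally, Algorithm 1 can be simulated in polynomial time. Step 4 amounts to orthonormalizing $k$ fresh Gaussian vectors against $y$ and $\hat W_F$. This computation has polynomially bounded condition number with probability $1-o(1)$. Polynomially many bits thus suffice to compute $y$, $Y$ and the unrounded data to accuracy $2^{-3n}$. By (8), the probability that some entry of the data lies within $2^{-2n}$ of a rounding boundary is $o(1)$. Outside these events the simulation returns exactly the rounded data of Step 5. ∎

Since a proposed solution can be checked, part (a) also covers methods that are only required to find a solution when one exists. These include successive linearization [12] with polynomially many linear programs and restarts. Part (c) bears on the second theorem of the alternative in [12], which needs an extra hypothesis. Unless coNP $\subseteq$ NP/poly, no efficiently checkable alternative works for all $b$, even if it is tailored to one typical pair of matrices.

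## 6. Conclusion and Outlook

The hardness of AV equations does not depend on specially constructed matrices. If the right-hand side is unrestricted, it holds for almost all square Gaussian data, and for more than 99.8 percent of Gaussian data with $0.96n\le m\le n$ and $n$ large. For ratios $m/n$ bounded away from $1/2$ from below, or at least $1.91$, one linear program suffices with high probability.

We have not determined the complexity for ratios between $1/2$ and $0.96$, or between $1$ and $1.91$. The second range seems to need a new idea, because there the solvable right-hand sides have measure zero. We also do not know whether the term $(1-m/n)^2$ in Proposition 3 can be removed, and we have not optimized the exponent $1/70$. Finally, it would be interesting to know whether hardness persists when $b$ is generated from an independent random solution.
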